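\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}
\title{An extremal property of Brownian motion in\\ two-sided optimal stopping for L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perpetual discounted optimal stopping is studied for L\'evy processes with finite mean and non-monotone paths, when only two numbers are known: the expected supremum and the expected infimum up to an independent exponential time whose parameter is the discount rate.
Among all the processes that share these two numbers, Brownian motion with drift is shown to have the smallest value, for every non-negative convex payoff that vanishes at the starting point.
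The supremum of the possible values is also found and, for the payoff $|x|$, the best bounds for each of the two optimal thresholds are obtained.
Compound Poisson processes with exponential jumps show that the comparison can fail if the payoff does not vanish at the starting point.
\end{abstract}

\section{Introduction}

Let $M$ and $I$ be the supremum and the infimum of a L\'evy process, started at the origin and killed at the discount rate. The optimal stopping problem with payoff $x^+$ is solved by a single number, the threshold $E_2=\E M$, as was found by \cite{DLT} for random walks and by \cite{Mordecki2002} for L\'evy processes. Symmetrically, $E_1=-\E I$ solves the problem with payoff $x^-$. For general one-sided payoffs see \cite{Surya} and \cite{LinYao}.

Two-sided problems are less explicit. Following the representations of \cite{MordeckiSalminen} and \cite{CST}, a verification theorem based on two averaging functions was proved by \cite{MO}. They solved the problem with payoff $|x|$ for a compound Poisson process with exponential jumps. In their solution each threshold is the one-sided threshold $E_i$ plus a correction caused by the opposite extreme, and they bound this correction within their model.

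This suggests a question: what do the one-sided thresholds $E_1$ and $E_2$ say about a two-sided problem, when nothing else is known about the process? Our aim is to answer it with sharp bounds. Exactly one Brownian motion with drift has prescribed values $E_1,E_2\in(0,\infty)$. We prove that it has the smallest value among all L\'evy processes with these two expectations, simultaneously for all non-negative convex payoffs that vanish at the starting point. For instance, every centered L\'evy process started at zero satisfies
\[
\sup_\tau\E\left(e^{-r\tau}|X_\tau|\right)\geq 0.66274\ldots\times\E M,
\]
and the constant, which is the Laplace limit $\max_y y/\cosh y$, is optimal. For the thresholds of the problem with payoff $|x|$ the answer is different: the extreme cases are approached by processes with jumps.

For the one-sided payoff $x^+$ the comparison reduces to $\sup_\tau\E(e^{-r\tau}X_\tau^+)\geq\E M/e$. This case is not new. Prophet inequalities of this type go back to \cite{Wittmann} and \cite{Mordecki2000}; see \cite{Kleer} for recent work. It follows from the explicit formula for the value, because $M$ dominates an exponential variable in the convex order. That argument does not extend to two sides, where the averaging functions depend on the process through each other and need not be convex. Bounds for option prices in models with jumps by prices in diffusion models were given by \cite{BellamyJeanblanc}, \cite{BergenthumRuschendorf} and \cite{Ekstrom}. There the models are compared through their local characteristics. Here the Brownian motion is matched to the extremes, and is non-degenerate even when the process has no Gaussian part. Other work on two-sided problems seeks the solution for a given process: see \cite{BeibelLerche} for Brownian motion, \cite{ChangSheu} for jump-diffusions, and the algorithm of \cite{EgamiKoike}.

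The paper is organized as follows. Section \ref{section:comparison} contains the comparison theorem and its proof. In Section \ref{section:thresholds} we bound the optimal thresholds for the payoff $|x|$. In Section \ref{section:application} we use compound Poisson processes with exponential jumps to show that the bounds are sharp, and that the hypotheses on the payoff cannot be removed.

\section{A comparison result for optimal stopping}\label{section:comparison}

Let $X=\{X_t\colon t\geq0\}$ be a L\'evy process with respect to a right-continuous filtration. We write $\E_x$ for the expectation when $X_0=x$, and omit the index when $x=0$. The exponent $\psi$ is defined by $\E e^{zX_t}=e^{t\psi(z)}$ for $z\in i\R$. A discount rate $r>0$ is fixed throughout, $e_r$ is an exponential time of parameter $r$ independent of the filtration, and
\[
M=\sup_{0\leq t\leq e_r}X_t,\qquad I=\inf_{0\leq t\leq e_r}X_t .
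\]
The Wiener-Hopf factorization (Chapter VI in \cite{Bertoin}) states that
\begin{equation}\label{eq:wh}
\E e^{zX_{e_r}}=\frac r{r-\psi(z)}=\E e^{zM}\E e^{zI},\qquad z\in i\R.
\end{equation}
The value function corresponding to a continuous payoff $g\geq0$ is
\[
V(x)=\sup_\tau\E_x\left(e^{-r\tau}g(X_\tau)\right),
\]
where the supremum is over all stopping times, and nothing is paid on $\{\tau=\infty\}$.

Given $E_1,E_2\in(0,\infty)$, denote by $\LL(E_1,E_2)$ the class of L\'evy processes with
\[
-\E I=E_1,\qquad \E M=E_2 .
\]
Every L\'evy process with finite mean and non-monotone paths belongs to one of these classes. Let $B$ be the Brownian motion with drift $r(E_2-E_1)$ and variance $2rE_1E_2$ per unit time, and let $V_B$ be its value function. For this process $1-\psi(z)/r=(1+E_1z)(1-E_2z)$. Hence $-I$ and $M$ are exponential with means $E_1$ and $E_2$, and $B\in\LL(E_1,E_2)$.

\begin{theorem}\label{theorem:1}
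Consider $X\in\LL(E_1,E_2)$ and a convex function $g\colon\R\to[0,\infty)$ with $g(0)=0$. Denote by $\bar s_1$ and $\bar s_2$ the limits, possibly infinite, of $g(-x)/x$ and $g(x)/x$ as $x\to\infty$. Then
\begin{equation}\label{eq:main}
V_B(0)\leq V(0)\leq \bar s_1E_1+\bar s_2E_2 .
\end{equation}
If the payoff is a strangle,
\begin{equation}\label{eq:strangle}
g(x)=s_1(-x-K_1)^++s_2(x-K_2)^+,\qquad s_1,s_2>0,\quad K_1,K_2\geq0,
\end{equation}
then $V(0)=V_B(0)$ if and only if $X$ has the law of $B$.
\end{theorem}

The main case is \eqref{eq:strangle}, and we fix such a payoff until the proof of the theorem. The idea is to compare $X$ with a Brownian motion with smaller parameters $a_i\leq E_i$, to which very rare and very large jumps supply the missing part of the expected extremes. Such jumps act as a constant running reward. We begin by writing down the solutions of these auxiliary problems.

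In what follows $\{i,j\}=\{1,2\}$. For $a=(a_1,a_2)\in(0,E_1]\times(0,E_2]$ put
\[
A=a_1+a_2,\qquad \eta_i=E_i-a_i,\qquad \eta=s_1\eta_1+s_2\eta_2,
\]
and define positive numbers $k_i,\gamma_i,b_i$ and $u=b_1+b_2$ by
\begin{equation}\label{eq:system}
k_i=s_i+\gamma_i,\qquad \gamma_i=k_je^{-u/a_j},\qquad s_i(b_i-K_i)=\eta+s_ia_i+A\gamma_i .
\end{equation}
For a given $u>0$, the first two relations yield
\[
\gamma_i=e^{-u/a_j}\,\frac{s_j+s_ie^{-u/a_i}}{1-e^{-u/a_1-u/a_2}},
\]
which decreases in $u$ from $\infty$ to $0$. So the equation $u=b_1+b_2$ has exactly one root and, by the implicit function theorem, all these numbers are smooth functions of $a$. They satisfy $b_i>K_i$ and, since $K_i\geq0$,
\begin{equation}\label{eq:bi}
b_i\geq E_i+A\gamma_i/s_i .
\end{equation}
Define
\[
U_a(x)=\eta+k_1a_1e^{-(x+b_1)/a_1}+k_2a_2e^{(x-b_2)/a_2}.
\]
Equations \eqref{eq:system} say that $U_a=g$ and $U_a'=g'$ at $-b_1$ and at $b_2$. Being positive and convex, $U_a$ majorizes $g$. For $a^*=(E_1,E_2)$ the process $e^{-rt}U_{a^*}(B_t)$ is a martingale, and therefore $V_B=U_{a^*}$ on the corresponding interval $[-b_1,b_2]$.

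Introduce the error term
\[
\mathcal{E}(a)=e^{-2}\eta_1\eta_2\left(\frac{s_2}{E_1}+\frac{s_1}{E_2}\right).
\]
The theorem rests on two statements:
\begin{align}
V(0)&\geq U_a(0)-\mathcal{E}(a)\quad\text{for some $a$},\label{eq:first}\\
V_B(0)&< U_a(0)-\mathcal{E}(a)\quad\text{for all $a\neq a^*$}.\label{eq:second}
\end{align}
The first is probabilistic, and is proved in Lemma \ref{lemma:first}. The second does not involve $X$, and is proved in Lemma \ref{lemma:second}. Denote $M_1=-I$, $M_2=M$ and, for $y\in\R$,
\[
H_i(y)=\P(M_i>y),\qquad T_i(y)=\E(M_i-y)^+=\int_y^\infty H_i(t)dt .
\]
Replacing $X$ by $-X$ exchanges the two indices.

\begin{lemma}\label{lemma:tails}
Consider $X\in\LL(E_1,E_2)$.
\begin{itemize}
\item[\rm(a)] On $[0,\infty)$ we have $E_iH_i\leq T_i$, and $e^{y/E_i}T_i(y)$ is non-decreasing. In particular $T_i(y)\geq E_ie^{-y/E_i}$ for $y\geq0$.
\item[\rm(b)] For each $b>0$ there is a unique $\ell_i(b)\in(0,E_i]$ such that
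\[
\int_0^bH_i(y)dy=\int_0^be^{-y/\ell_i(b)}dy .
\]
The function $\ell_i$ is continuous and non-decreasing, and
\begin{equation}\label{eq:beyond}
H_i(y)\geq e^{-y/\ell_i(b)}\quad\text{for all $y\geq b$}.
\end{equation}
\item[\rm(c)] For any $b_1,b_2>0$ let $\tau=\inf\{t\geq0\colon X_t\notin(-b_1,b_2)\}$, and define the exit measure $\mu(dx)=\E(e^{-r\tau};X_\tau\in dx)$. Then
\begin{align*}
H_1(y)&=\int H_1(y+x)\mu(dx)\quad\text{for $y\geq b_1$},\\
H_2(y)&=\int H_2(y-x)\mu(dx)\quad\text{for $y\geq b_2$},
\end{align*}
and the same identities hold with $T_i$ in place of $H_i$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $i=2$ and omit the index in $H$, $T$ and $\ell$. The strong Markov property at the first passage over $x$, together with the lack of memory of $e_r$, gives
\begin{equation}\label{eq:nwu}
H(x+y)\geq H(x)H(y),\qquad x,y\geq0 .
\end{equation}
Integration in $x$ gives $T\geq E_2H$. As $T'=-H$ almost everywhere, (a) follows.

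By (a) we have $0<\int_0^bH(y)dy\leq\int_0^be^{-y/E_2}dy$. This gives the existence, uniqueness and continuity of $\ell(b)$. To prove \eqref{eq:beyond}, fix $y\geq b$. Since $0<E_2<\infty$, inequality \eqref{eq:nwu} forces $0<H(y)<1$, and we can write $H(y)=e^{-y/c}$ with $c\in(0,\infty)$. We have to show that $\ell(b)\leq c$. Let
\[
q(s)=\inf\{x\geq0\colon H(x)<e^{-s}\},\qquad \bar q(s)=\int_0^sq(t)dt .
\]
The image of the measure $e^{-s}ds$ under $q$ is the law of $M$. The function $q$ is non-decreasing and, by \eqref{eq:nwu}, superadditive. Hence
\[
2\bar q(s)=\int_0^s\big(q(t)+q(s-t)\big)dt\leq sq(s),
\]
so $\bar q(s)/s^2$ is non-decreasing and bounded by $q(s)/(2s)$. Moreover $q(s)\leq y$ for $s<y/c$. Letting $s\uparrow y/c$, we conclude that $\bar q(s)\leq cs^2/2$ on the whole interval $[0,y/c]$. An integration by parts then gives the second inequality in
\begin{align*}
\int_0^bH(t)dt=\E(M\wedge b)&\leq\int_0^{b/c}q(s)e^{-s}ds+be^{-b/c}\\
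&\leq\int_0^{b/c}cse^{-s}ds+be^{-b/c}=\int_0^be^{-t/c}dt .
\end{align*}
Thus $\ell(b)\leq c$, and \eqref{eq:beyond} holds. Integrating \eqref{eq:beyond} over $[b,b']$ we obtain $\ell(b')\geq\ell(b)$.

For (c), observe that when $y\geq b_2$ the event $\{M>y\}$ occurs if and only if $\tau\leq e_r$ and $\sup_{\tau\leq t\leq e_r}X_t>y$, and apply the strong Markov property at $\tau$. The identity for $T$ follows by integration.
\end{proof}

\begin{remark}
Inequality \eqref{eq:nwu} is the ``new worse than used'' property. It is well known for geometric sums (see \cite{Brown}), and (a) is a classical consequence of it. The averaging of a superadditive function used in (b) is the device that \cite{Lorden} applied to the subadditive mean overshoot. Part (c) is the computation in Lemma 2 of \cite{MO}.
\end{remark}

\begin{lemma}\label{lemma:first}
For each $X\in\LL(E_1,E_2)$ there exists $a$ such that \eqref{eq:first} holds. Unless $X$ has the law of $B$, one can take $a\neq a^*$.
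\end{lemma}

\begin{proof}
\emph{Step 1: choice of $a$.} By \eqref{eq:bi} and Lemma \ref{lemma:tails}(b), the continuous map $a\mapsto(\ell_1(b_1(a)),\ell_2(b_2(a)))$ sends $[\ell_1(E_1),E_1]\times[\ell_2(E_2),E_2]$ into itself. By Brouwer's theorem it has a fixed point, which we take as $a$. The differences $\epsilon_i(y)=H_i(y)-e^{-y/a_i}$ then satisfy
\begin{equation}\label{eq:eps}
\int_0^y\epsilon_i\leq0\ \text{ for $0\leq y\leq b_i$},\qquad
\epsilon_i\geq0\ \text{ on $[b_i,\infty)$},\qquad
\int_{b_i}^\infty\epsilon_i=\eta_i .
\end{equation}
The first relation holds because $\ell_i(y)\leq\ell_i(b_i)=a_i$.

If $a=a^*$, the monotone function $e^{y/E_i}T_i(y)$ equals $E_i$ both at $y=0$ and for $y\geq b_i$, so it is constant. Then $M_1$ and $M_2$ are exponential and, by \eqref{eq:wh}, $X$ has the law of $B$.

\emph{Step 2: approximate averaging functions.} Let $Q_i(y)=0$ for $y\leq b_i$, and
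\[
Q_i(y)=s_i(y-b_i)+A\gamma_i\left(1-e^{-(y-b_i)/a_j}\right)\quad\text{for $y\geq b_i$}.
\]
Define
\[
W_i(x)=\E Q_i(M_i-x)=\int_{b_i}^\infty Q_i'(y)H_i(y+x)dy,\qquad W(x)=W_1(x)+W_2(-x).
\]
If $\mu$ is the exit measure of $(-b_1,b_2)$, Lemma \ref{lemma:tails}(c) gives $W(0)=\int Wd\mu$. Define also
\[
\delta_i(x)=\frac{A\gamma_i}{a_j}\int_{x^+}^\infty e^{(x-t)/a_j}\epsilon_i(b_i+t)dt\geq0,\qquad x\in\R .
\]
The function $e^{-x/a_j}\delta_i(x)$ is non-increasing, and is constant for $x\leq0$. Substituting $H_i(y)=e^{-y/a_i}+\epsilon_i(y)$, we find
\begin{equation}\label{eq:wi}
W_i(x)=k_ia_ie^{-(x+b_i)/a_i}+s_i\int_{b_i+x}^\infty\epsilon_i+\delta_i(x),\qquad x\geq0 .
\end{equation}
In particular $W(0)=U_a(0)+\delta_1(0)+\delta_2(0)$. We claim that
\begin{equation}\label{eq:outside}
W(x)\leq g(x)+\delta_1(x)+\delta_2(-x)\quad\text{for $x\notin(-b_1,b_2)$}.
\end{equation}
By symmetry it is enough to take $x\geq b_2$. From \eqref{eq:wi}, \eqref{eq:eps} and \eqref{eq:system},
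\[
W_1(x)\leq a_1\gamma_2e^{-(x-b_2)/a_1}+s_1\eta_1+\delta_1(x).
\]
The first relation in \eqref{eq:eps} implies, after integrating by parts, that $\int_0^{b_2}e^{-y/a_1}\epsilon_2(y)dy\leq0$. Therefore
\[
A\gamma_2\E e^{-M/a_1}=a_1\gamma_2-\frac{A\gamma_2}{a_1}\int_0^\infty e^{-y/a_1}\epsilon_2(y)dy\geq a_1\gamma_2-e^{-b_2/a_1}\delta_2(0).
\]
Using this and the last equation in \eqref{eq:system},
\begin{align*}
W_2(-x)&=s_2(x+E_2-b_2)+A\gamma_2-A\gamma_2e^{-(x-b_2)/a_1}\E e^{-M/a_1}\\
&\leq g(x)-s_1\eta_1-a_1\gamma_2e^{-(x-b_2)/a_1}+\delta_2(-x).
\end{align*}
The sum of the bounds for $W_1(x)$ and $W_2(-x)$ is \eqref{eq:outside}. Integrating it, we obtain
\begin{equation}\label{eq:errors}
V(0)\geq\int g\,d\mu\geq U_a(0)-J_1-J_2,
\end{equation}
where $J_1=\int\delta_1(x)\mu(dx)-\delta_1(0)$ and $J_2=\int\delta_2(-x)\mu(dx)-\delta_2(0)$.

\emph{Step 3: the errors are of order $\eta_1\eta_2$.} For $y\geq b_1$ put $\Theta(y)=\int_y^\infty\epsilon_1\leq\eta_1$. By Lemma \ref{lemma:tails}(a),
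\[
a_1\epsilon_1(y)\leq E_1\epsilon_1(y)\leq T_1(y)-E_1e^{-y/a_1}\leq\Theta(y).
\]
So $A\epsilon_1\leq a_2\epsilon_1+\Theta$ on $[b_1,\infty)$, and for $x\geq0$ this gives
\[
\delta_1(x)\leq-\gamma_1\int_x^\infty\frac d{dt}\left(e^{(x-t)/a_2}\Theta(b_1+t)\right)dt\leq\gamma_1\eta_1 .
\]
The monotonicity of $e^{-x/a_2}\delta_1(x)$ now yields
\[
\delta_1(0)\geq e^{-b_2/a_2}\delta_1(b_2),\qquad
\delta_1(x)\leq\delta_1(b_2)+\frac{\gamma_1\eta_1}{a_2}(x-b_2)\quad\text{for $x\geq b_2$}.
\]
Denote
\[
S=\int(x-b_2)^+\mu(dx),\qquad m=\int_{(-\infty,-b_1]}e^{x/a_2}\mu(dx)\leq1,
\]
and $\Delta=\mu([b_2,\infty))-(1-m)e^{-b_2/a_2}$. Since $\delta_1(x)=\delta_1(0)e^{x/a_2}$ for $x\leq0$,
\begin{align}
J_1&\leq\delta_1(b_2)\mu([b_2,\infty))+\frac{\gamma_1\eta_1}{a_2}S-(1-m)\delta_1(0)\notag\\
&\leq\delta_1(b_2)\Delta+\frac{\gamma_1\eta_1}{a_2}S\leq\frac{\gamma_1\eta_1}{a_2}\left(S+a_2\Delta^+\right).\label{eq:j1}
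\end{align}
We show that $S+a_2\Delta^+\leq\eta_2$. Note first that $T_2(b_2)=\eta_2+a_2e^{-b_2/a_2}$. We have $T_2(y)=E_2-y$ for $y\leq0$, and $T_2(y)\geq E_2e^{-y/a_2}$ for $y\geq0$. So Lemma \ref{lemma:tails}(c), applied to $T_2$ at $b_2$, gives
\[
S+E_2\Delta\leq T_2(b_2)-E_2e^{-b_2/a_2}\leq\eta_2 .
\]
Also $T_2(y)-E_2H_2(y)\geq(-y)^+$ for all real $y$. So Lemma \ref{lemma:tails}(c) and \eqref{eq:eps} give
\[
S\leq T_2(b_2)-E_2H_2(b_2)\leq\eta_2 .
\]
These two inequalities cover the cases $\Delta\geq0$ and $\Delta<0$, and \eqref{eq:j1} becomes $J_1\leq\gamma_1\eta_1\eta_2/a_2$.

Finally, put $\kappa=\gamma_2/s_2$. By \eqref{eq:bi} we have $u\geq E_1+a_2(1+\kappa)$. Using $xe^{-x}\leq e^{-1}$ twice,
\[
\frac{\gamma_1}{a_2}=\frac{s_2(1+\kappa)}{a_2}e^{-u/a_2}
\leq\frac{s_2}{E_1}\,(1+\kappa)e^{-1-\kappa}\,\frac{E_1}{a_2}e^{-E_1/a_2}\leq e^{-2}\frac{s_2}{E_1}.
\]
Together with the symmetric bound for $J_2$ this gives $J_1+J_2\leq\mathcal{E}(a)$, and \eqref{eq:first} follows from \eqref{eq:errors}.
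\end{proof}

To prove \eqref{eq:second} we need an elementary inequality.

\begin{lemma}\label{lemma:calculus}
Let $t>0$, $\kappa\geq0$, $v\geq1$, $w\geq1$ and $y\geq v+\kappa(1+t)$. Denote $z=y+tw$, $\nu=1+1/t$ and $\Phi(\xi)=1-(1+\xi+\kappa\xi)e^{-\xi}$. Then
\begin{equation}\label{eq:calculus}
\Phi(y)-e^{-w}\frac{1-e^{-\nu y}}{1-e^{-\nu z}}\Phi(z)>e^{-2}\left(2-\frac1v-\frac1w\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(\xi)=1-(1+\xi)e^{-\xi}$, so that $\varphi(1)=1-2/e$, and let $d=\varphi(v)-\varphi(1)$. From $ve^{-v}\leq e^{-1}$ we get $d\geq e^{-1}(1-1/v)$. As $\varphi'(\xi)=\xi e^{-\xi}$ decreases on $[1,\infty)$, we have $(y-v)ye^{-y}\leq\varphi(y)-\varphi(v)$. Since $\kappa\leq(y-v)/(1+t)$, it follows that
\begin{equation}\label{eq:phi}
\Phi(y)\geq\varphi(v)+\frac t{1+t}\big(\varphi(y)-\varphi(v)\big)\geq\varphi(1)+d .
\end{equation}
Also $\Phi'(\xi)=(\xi+\kappa(\xi-1))e^{-\xi}$, so $\Phi>0$ on $[y,\infty)$. Write the left-hand side of \eqref{eq:calculus} as $\Phi(y)-R(w)$, keeping $t$, $\kappa$ and $y$ fixed. We first prove that
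\begin{equation}\label{eq:w1}
\Phi(y)-R(1)>d/e .
\end{equation}

Suppose that $t\leq1.1$. For $\xi\geq y$ we have $\kappa\leq\xi-1$, and so $\Phi'(\xi)\leq(\xi^2-\xi+1)e^{-\xi}\leq3e^{-2}$. Hence $R(1)\leq e^{-1}\Phi(y)+3.3e^{-3}$. Now \eqref{eq:w1} follows from \eqref{eq:phi}, because $1-e^{-1}>e^{-1}$ and
\[
(1-e^{-1})\varphi(1)>0.167>3.3e^{-3}.
\]

Suppose that $t>1.1$. As $\Phi(\xi)\leq\varphi(\xi)\leq(1-e^{-\xi})(1-\xi e^{-\xi})$ and $\nu>1$, we have $R(1)\leq f(y)$, where
\[
f(\xi)=e^{-1}\left(1-e^{-\nu\xi}\right)\left(1-(\xi+t)e^{-\xi-t}\right).
\]
For $\xi\geq1$, using $\nu e^{-1/t}\leq1$ and $\xi+t-1\leq\xi t$,
\[
f'(\xi)\leq e^{-1-\xi}\left(\nu e^{-1/t}+\xi te^{-t}\right)\leq e^{-1}(1+e^{-1})\varphi'(\xi)\leq0.51\,\varphi'(\xi).
\]
In the product $ef(1)=(1-e^{-1-1/t})(1-(1+t)e^{-1-t})$ the first factor decreases with $t$ and the second increases. Evaluating the first at the left end of an interval and the second at the right end gives the following upper bounds:
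\[
\begin{array}{c|ccccc}
t&[1,1.6]&[1.6,2.2]&[2.2,3]&[3,4]&[4,\infty)\\\hline
ef(1)&0.698&0.699&0.711&0.712&0.714
\end{array}
\]
All of them are smaller than $e\varphi(1)=e-2=0.718\ldots$ Therefore
\[
R(1)<\varphi(1)+0.51\big(\varphi(y)-\varphi(1)\big).
\]
As $t/(1+t)>0.51$, comparison with \eqref{eq:phi} gives $\Phi(y)-R(1)>0.49\,d$, and \eqref{eq:w1} is proved.

We now let $w$ vary. Since $z\geq(1+t)(1+\kappa)$ and $z-1\leq z^2/4$,
\[
te^z\Phi'(z)\leq t(1+\kappa)z\leq z(z-1)-\kappa z\leq z^3/4-\kappa z .
\]
On the other hand, using $z^2\geq4z-4$ again,
\[
\frac{e^z-1-z}{z^3}\geq\frac1{2z}+\frac16+\frac z{24}+\frac{z^2}{120}
\geq\frac2{15}+\frac1{2z}+\frac{3z}{40}\geq\frac2{15}+\sqrt{\frac3{20}}>0.52 .
\]
Hence $t\Phi'(z)\leq0.481\,\Phi(z)$. The fraction in \eqref{eq:calculus} decreases with $w$, so $(\log R)'(w)\leq-0.519$. Combining this with \eqref{eq:w1} and \eqref{eq:phi},
\begin{align*}
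\Phi(y)-R(w)&>\frac de+\left(\Phi(y)-\frac de\right)\left(1-e^{-0.519(w-1)}\right)\\
&\geq e^{-2}\left(1-\frac1v\right)+0.519\,\varphi(1)\left(1-e^{-(w-1)}\right).
\end{align*}
It remains to note that $e^{-(w-1)}\leq1/w$ and $0.519\,\varphi(1)>0.137>e^{-2}$.
\end{proof}

\begin{lemma}\label{lemma:second}
Inequality \eqref{eq:second} holds.
\end{lemma}

\begin{proof}
Let $h(x)=-\partial U_a(x)/\partial a_1$. Differentiate the identities $U_a(-b_1)=g(-b_1)$ and $U_a(b_2)=g(b_2)$ with respect to $a_1$. As $U_a'=g'$ at both points, we get $h(-b_1)=h(b_2)=0$.

Take $\Phi$ as in Lemma \ref{lemma:calculus}, with $\kappa=\gamma_1/s_1$. Since $\partial\eta/\partial a_1=-s_1$, the function $h$ differs from $s_1-k_1(x/a_1)e^{-(x+b_1)/a_1}$ by a linear combination of $e^{-x/a_1}$ and $e^{x/a_2}$. The same is then true of the difference $h(x)-s_1\Phi((x+b_1)/a_1)$. As $\Phi(0)=0$, the two boundary conditions give
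\[
h(0)=s_1\left(\Phi(b_1/a_1)-\frac{e^{b_1/a_2}-e^{-b_1/a_1}}{e^{u/a_2}-e^{-u/a_1}}\,\Phi(u/a_1)\right).
\]
The expression in parentheses is the left-hand side of \eqref{eq:calculus} for
\[
t=a_2/a_1,\qquad y=b_1/a_1,\qquad w=b_2/a_2 .
\]
By \eqref{eq:bi}, the hypotheses of Lemma \ref{lemma:calculus} hold with $v=E_1/a_1$, and $w\geq E_2/a_2$. By symmetry we conclude that, for $i=1,2$,
\begin{equation}\label{eq:gradient}
-\frac{\partial U_a(0)}{\partial a_i}>e^{-2}s_i\left(\frac{\eta_1}{E_1}+\frac{\eta_2}{E_2}\right).
\end{equation}
Assume, without loss of generality, that $s_2/E_1\geq s_1/E_2$. Given $a\neq a^*$, integrate \eqref{eq:gradient} from $a^*$ to $(a_1,E_2)$, and from there to $a$. This gives
\begin{align*}
e^2\big(U_a(0)-V_B(0)\big)&>\frac{s_1\eta_1^2}{2E_1}+\frac{s_2\eta_2^2}{2E_2}+\frac{s_2\eta_1\eta_2}{E_1}\\
&\geq\eta_1\eta_2\left(\sqrt{\frac{s_1s_2}{E_1E_2}}+\frac{s_2}{E_1}\right)\geq e^2\mathcal{E}(a).\qedhere
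\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:1}]
Convexity and $g(0)=0$ give $g(x)\leq\bar s_1x^-+\bar s_2x^+$. So, for every stopping time,
\[
\E\left(e^{-r\tau}g(X_\tau)\right)=\E\left(g(X_\tau);\tau\leq e_r\right)\leq\bar s_1E_1+\bar s_2E_2,
\]
which is the upper bound. For the payoffs \eqref{eq:strangle}, Lemmas \ref{lemma:first} and \ref{lemma:second} give the lower bound and the case of equality. The lower bound extends to slopes $s_i\geq0$, because increasing both slopes by $\varepsilon$ increases $V(0)$ by at most $\varepsilon(E_1+E_2)$.

Consider now a general $g$, and $c_1,c_2>0$. Stopping $B$ when it leaves $(-c_1,c_2)$ yields $p_1g(-c_1)+p_2g(c_2)$, where $p_1,p_2>0$ are the masses of its exit measure. Supporting lines of $g$ at $-c_1$ and $c_2$ are non-positive at the origin. So the sum of their positive parts is a payoff of the form \eqref{eq:strangle}, with $s_i\geq0$, that lies below $g$ and equals $g$ at these two points. By the case already proved,
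\begin{equation}\label{eq:intervals}
p_1g(-c_1)+p_2g(c_2)\leq V(0).
\end{equation}
We finish with a standard argument for diffusions (compare \cite{ChristensenIrle}). Assume that $V(0)<\infty$, and put
\[
h_1(x)=e^{-x/E_1},\qquad h_2(x)=e^{x/E_2},\qquad G=\frac{g-V(0)h_1}{h_2-h_1}\quad\text{on $\R\setminus\{0\}$}.
\]
The processes $e^{-rt}h_i(B_t)$ are martingales, so $p_1h_i(-c_1)+p_2h_i(c_2)=1$. Thus \eqref{eq:intervals} says that $G(c_2)\leq G(-c_1)$. As $c_1$ and $c_2$ are arbitrary, there is a constant $C$ with $G\leq C$ on $(0,\infty)$ and $G\geq C$ on $(-\infty,0)$. Then $h=V(0)h_1+C(h_2-h_1)$ majorizes $g$, and $e^{-rt}h(B_t)$ is a non-negative martingale. Optional sampling gives $V_B(0)\leq h(0)=V(0)$.
\end{proof}

\begin{corollary}\label{corollary:centered}
Let $X$ be a L\'evy process with $\E X_1=0$, and let $p\geq1$. Then
\[
\sup_\tau\E\left(e^{-r\tau}|X_\tau|^p\right)\geq C_p(\E M)^p,\qquad C_p=\max_{y>0}\frac{y^p}{\cosh y},
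\]
with equality for Brownian motion. In particular $C_1=0.66274\ldots$
\end{corollary}

\begin{proof}
We may assume that $X$ is not identically zero. By \eqref{eq:wh}, $E_2-E_1=\E X_{e_r}=0$, so $e^{-rt}\cosh(B_t/E_2)$ is a martingale. The function $C_pE_2^p\cosh(x/E_2)$ majorizes $|x|^p$ and touches it at two symmetric points. Hence $V_B(0)=C_pE_2^p$, and Theorem \ref{theorem:1} applies.
\end{proof}

\section{On the optimal thresholds}\label{section:thresholds}

For the payoff $|x|$ and exponential jumps, Remarks 3 and 4 in \cite{MO} give $E_i\leq x_i\leq E_i+F_iE_j$, with constants $F_i>1$ that depend on the model. The next result improves both bounds, and holds in the whole class $\LL(E_1,E_2)$. For $t>0$, denote by $\omega(t)$ the unique positive root of
\[
\omega=e^{-1-2t-\omega}.
\]

\begin{theorem}\label{theorem:2}
Consider $X\in\LL(E_1,E_2)$ and $g(x)=|x|$. The continuation region $\{V>g\}$ is an interval $(-x_1,x_2)$, and, for $\{i,j\}=\{1,2\}$,
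\begin{equation}\label{eq:thresholds}
E_i+E_j\,\omega(E_i/E_j)\leq x_i<E_1+E_2 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{theorem:1}, $0<V(0)<\infty$. The function $V$ is a supremum of $1$-Lipschitz functions, so $V(x)-x$ is non-increasing and $V(x)+x$ is non-decreasing. Hence $\{V>g\}$ is an open interval containing the origin. We prove \eqref{eq:thresholds} for $i=2$.

For the upper bound, define $R(x)=T_1(x+E_1-E_2)$, $Q(x)=(x-E_2-R(x))^+$ and
\[
W(x)=\E_xR(M)+\E_xQ(M)=\E_x\max\{M-E_2,R(M)\}\geq x .
\]
By \eqref{eq:wh},
\[
\E_xR(M)=\E_x(E_2-E_1-X_{e_r})^+\geq-x,
\]
and this function is $r$-excessive, being the $r$-potential of a non-negative function. As $Q$ is continuous, non-negative and non-decreasing, $\E_xQ(M)$ is $r$-excessive too (Lemma 2.2 in \cite{CST}). Thus $W$ is an $r$-excessive majorant of $g$, and $V\leq W$. If $x\geq E_2+T_1(E_1)$, then $R(x)\leq T_1(E_1)\leq x-E_2$. So $W(x)=x$ for all such $x$, and
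\[
x_2\leq E_2+T_1(E_1)<E_1+E_2 .
\]

For the lower bound, let $b=x_2+E_1+E_2$ and $\varepsilon>0$, and let $\mu$ be the exit measure of $(-b,\varepsilon)$. Denote $p_1=\mu((-\infty,-b])$, $p_2=\mu([\varepsilon,\infty))<1$, and
\[
S_1=\int(-y-b)^+\mu(dy),\qquad S_2=\int(y-\varepsilon)^+\mu(dy).
\]
Since $T_1$ and $T_2$ are non-increasing, Lemma \ref{lemma:tails}(c) gives
\[
T_1(b)\leq S_1+E_1p_1+T_1(b)p_2,\qquad
E_2-\varepsilon\leq T_2(\varepsilon)\leq S_2+E_2(p_1+p_2).
\]
Starting the process at $x_2$ and using this exit rule, we obtain
\begin{align*}
x_2=V(x_2)&\geq\int|x_2+y|\mu(dy)=(x_2+\varepsilon)p_2+S_2+(E_1+E_2)p_1+S_1\\
&\geq(x_2+\varepsilon-E_2)p_2+E_2-\varepsilon+(1-p_2)T_1(b).
\end{align*}
Rearranging and dividing by $1-p_2$ gives $x_2+\varepsilon-E_2\geq T_1(b)$. Let $\varepsilon\downarrow0$ and apply Lemma \ref{lemma:tails}(a). The number $\xi=(x_2-E_2)/E_1$ then satisfies $\xi\geq e^{-1-2E_2/E_1-\xi}$, that is, $\xi\geq\omega(E_2/E_1)$.
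\end{proof}

\section{An application}\label{section:application}

We test the bounds on the process of \cite{MO}: a compound Poisson process whose negative and positive jumps arrive with intensities $\lambda_1$ and $\lambda_2$, and have exponential sizes with parameters $\alpha_1$ and $\alpha_2$.

\subsection{Wiener-Hopf factorization}

Fix $E_1,E_2\in(0,\infty)$. Given any $\alpha_1,\alpha_2>0$, choose the intensities
\begin{equation}\label{eq:lambda}
\lambda_i=r\alpha_iE_i\left(1+\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}E_j\right).
\end{equation}
As $\psi(z)=-\lambda_1z/(\alpha_1+z)+\lambda_2z/(\alpha_2-z)$, a partial fraction expansion shows that
\[
1-\frac{\psi(z)}r=\left(1+\frac{\alpha_1E_1z}{\alpha_1+z}\right)\left(1-\frac{\alpha_2E_2z}{\alpha_2-z}\right).
\]
The roots of $\psi(z)=r$ are therefore $-r_1$ and $r_2$, where $r_i=\alpha_i/(1+\alpha_iE_i)$.

We use two facts from Section 4 of \cite{MO}. First, $\E M_i=1/r_i-1/\alpha_i$, so the process belongs to $\LL(E_1,E_2)$. Second, for $g(x)=|x|$ there are constants $D_1,D_2>0$ such that
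\[
V(x)=D_1e^{-r_1(x+x_1)}+D_2e^{r_2(x-x_2)}\quad\text{on $[-x_1,x_2]$},
\]
and
\begin{equation}\label{eq:mo}
x_i=D_i+D_je^{-r_j(x_1+x_2)}=E_i+F_iD_je^{-r_j(x_1+x_2)},\qquad F_i=\frac{\alpha_i}{r_i}\,\frac{r_1+r_2}{\alpha_i+r_j}.
\end{equation}

\begin{theorem}\label{theorem:3}
Consider the compound Poisson process with intensities \eqref{eq:lambda}, where $E_1$ and $E_2$ are fixed.
\begin{itemize}
\item[\rm(a)] If $g$ is as in Theorem \ref{theorem:1} and $\alpha_1,\alpha_2\to0$, then $V(0)\to\bar s_1E_1+\bar s_2E_2$.
\item[\rm(b)] If $g(x)=|x|$, $\alpha_1\to\infty$ and $\alpha_2\to0$, then
\[
x_1\to E_1+E_2,\qquad x_2\to E_2+E_1\,\omega(E_2/E_1).
\]
\end{itemize}
In consequence, each of the bounds in \eqref{eq:main} and \eqref{eq:thresholds} is the best possible in $\LL(E_1,E_2)$.
\end{theorem}

\begin{proof}
Let $Y$ be a standard exponential variable. Stopping at the first jump gives
\[
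V(0)\geq\frac{\lambda_1\E g(-Y/\alpha_1)+\lambda_2\E g(Y/\alpha_2)}{r+\lambda_1+\lambda_2}.
\]
In case (a) we have $\lambda_i/(r\alpha_i)\to E_i$. By monotone convergence, $\alpha_1\E g(-Y/\alpha_1)\to\bar s_1$ and $\alpha_2\E g(Y/\alpha_2)\to\bar s_2$. Together with the upper bound in \eqref{eq:main}, this proves (a).

In case (b) we have $r_1\to1/E_1$, $r_2\to0$ and $\alpha_2/r_2\to1$, so $F_1,F_2\to1$. By \eqref{eq:mo} and Theorem \ref{theorem:2}, $0<D_i<x_i<E_1+E_2$. Hence
\[
D_i-E_i=(F_i-1)D_je^{-r_j(x_1+x_2)}\to0 .
\]
Returning to \eqref{eq:mo}, we find that $x_1\to E_1+E_2$, and that every limit point $x$ of $x_2$ solves $x=E_2+E_1e^{-(x+E_1+E_2)/E_1}$. This proves (b).

The last assertion follows from (a), from (b) and its mirror image, and from $B\in\LL(E_1,E_2)$.
\end{proof}

\begin{remark}
The hypothesis $g(0)=0$ cannot be removed from the lower bound in Theorem \ref{theorem:1}. Take $E_1=E_2=1$ and the payoff $|x|$. The upper threshold of $B$ is $1.1996\ldots$, the root of $x\tanh x=1$. By Theorem \ref{theorem:3}(b), the class contains processes whose upper threshold is arbitrarily close to $1+\omega(1)=1.047\ldots$ For such a process and $g(x)=|x+1.1|$ we have $V(0)=1.1<V_B(0)$.

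Convexity cannot be removed either. For $g(x)=|x|\wedge1$ we have $V(0)\leq(\lambda_1+\lambda_2)/r$, which tends to zero as $\alpha_1,\alpha_2\to0$.
\end{remark}

\begin{remark}
The bounds \eqref{eq:thresholds} are sharp for each threshold separately. We have not determined the smallest possible width $x_1+x_2$.
\end{remark}

\subsection{Numerical examples}

Take $E_1=E_2=1$, $g(x)=|x|$ and $\alpha_1=\alpha_2=\alpha$. Equation \eqref{eq:mo} becomes $x_1=1+F_1x_1/(1+e^{2r_1x_1})$, and $V(0)=x_1/\cosh(r_1x_1)$. Theorems \ref{theorem:1} and \ref{theorem:2} give $0.662<V(0)\leq2$ and $1.047<x_i<2$ for every process in the class. The table shows how the value moves from the upper bound towards the Brownian one as the jumps become smaller.
\[
\begin{array}{c|cccc}
&\alpha=0.1&\alpha=1&\alpha=10&\text{Brownian motion}\\\hline
x_1=x_2&1.78&1.37&1.22&1.20\\
V(0)&1.76&1.10&0.73&0.66
\end{array}
\]

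\end{document}
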